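\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[authoryear,round]{natbib}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{array,tabularx}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Rp}{R^{\mathrm{prop}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Minimax Penalties for Macro-F1: Characterising the Limits of Checkpoint Selection by Scoring Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A validation score is usually an average over examples, while the checkpoint it
selects is often judged by macro-F1, which is not. Recent work adds a
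misclassification penalty to the Brier and logarithmic scores, and suggests
class-dependent penalties or cost matrices as a way to track macro-F1 more
closely. We determine how far any such refinement can go. For $c$ classes with
arbitrary proportions $\pi$, the smallest worst-case loss of macro-F1 over all
scoring rules equals an explicit quantity $G(\pi)$ to within $7/c$, and an
explicit class-dependent penalty guarantees $G(\pi)$. Consulting $k$ scoring
rules, chosen adaptively and combined in any deterministic way, gains at most
$(2k+5)/c$. For balanced classes $G=6-4\sqrt2\approx0.343$, and the error rate
is an exactly optimal rule at every $c$. We further show that every proper rule
is matched or beaten by a member of one explicit family of rank-based
penalties, so that among proper rules superiority costs nothing. Propriety
itself can be expensive: as $c$ grows, the best proper guarantee becomes vacuous
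exactly when a vanishing fraction of the classes holds half of the data. With
one class of mass $1/2$ and the others equal, every proper rule can lose
$1-3/c$, whereas our penalty never loses more than $0.48$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A training run produces many checkpoints and keeps one. The choice is usually
made by averaging a score over validation examples, and the chosen model is
often reported by its macro-F1, the unweighted mean of the per-class F1 values.
The first quantity is linear in the data and the second is a sum of ratios, so
they can disagree. This paper determines how large the disagreement must be when
the score is designed as well as possible.

\citet{agw} call a scoring rule \emph{superior} if every correct prediction
scores better than every incorrect one. They obtain superior rules by adding a
constant misclassification penalty to the Brier and logarithmic scores, and
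report that the resulting checkpoints have better F1. \citet{source},
henceforth the source paper, computes the infimal such penalty $\lambda^\ast$
and measures selected-model macro-F1 as the penalty varies. That paper notes
that it has no theorem relating the penalty to macro-F1. It asks for a link
between superiority and a downstream loss, and it proposes one penalty per
class, or a full cost matrix, with the expectation that propriety would survive.

An example with ten balanced classes shows the obstacle. Checkpoint $\mathsf A$
is always right on four classes and spreads all other examples evenly over those
four. Checkpoint $\mathsf B$ is right half of the time on eight classes, is
never right on the remaining two, and sends all of its errors to those two. Both
have accuracy $0.4$, but their macro-F1 values are $8/35\approx0.229$ and
$8/15\approx0.533$. A cost matrix can separate this particular pair. However,
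the difference in cost averages to zero over relabellings of the classes, so on
some relabelling it ranks $\mathsf A$ at least as high as $\mathsf B$.

With unequal classes, or with several scores at once, this symmetry argument is
unavailable. We show that the same two kinds of checkpoint still decide the
problem. One has almost all recalls equal to $0$ or $1$, and the other has
almost no class with false positives. They trace a convex and a concave envelope
of macro-F1, and the largest gap between the envelopes is the minimax loss up to
$O(1/c)$. The contributions are as follows.

\begin{itemize}
\item A lower bound for all scoring rules, and for all adaptive combinations of
$k$ of them, matched to within $(2k+5)/c$ by an explicit class-dependent
penalty. It holds uniformly over class proportions (Theorem~\ref{thm:main}).
\item A family of proper rules, with one parameter per class, that matches or
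beats every proper rule in the worst case (Theorem~\ref{thm:complete}). It
follows that strictly proper superior rules approach the best proper guarantee.
\item The level of class imbalance at which proper rules lose every guarantee
(Theorem~\ref{thm:price}). Improper rules can keep a guarantee well beyond it.
\item The position of the published rules. The Brier family has a non-trivial
guarantee exactly when $\lambda>\lambda^\ast$, the logarithmic family never has
one, and no non-constant cost matrix charged at the argmax preserves propriety.
\end{itemize}

Section~\ref{sec:prelim} defines regret and Section~\ref{sec:related} reviews
earlier work. Section~\ref{sec:gap} treats arbitrary rules,
Section~\ref{sec:proper} proper rules, and Section~\ref{sec:published} the
published ones. Sections~\ref{sec:discussion}--\ref{sec:conclusion} discuss the
consequences and the scope of the results.

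\section{Preliminaries}
\label{sec:prelim}

There are $c\ge2$ classes, indexed by $[c]=\{1,\dots,c\}$. We write
$\Delta_c^\circ$ for the probability vectors with positive entries, $u$ for the
uniform vector, and $\mathbf e_i$ for the coordinate vectors. The class
proportions $\pi\in\Delta_c^\circ$ are known to the designer of the score. A
forecast $p\in\Delta_c^\circ$ ranks the classes by decreasing probability, with
ties going to the smaller index, and predicts the top-ranked class $\delta(p)$.
This is Convention B of the source paper.

A \emph{scoring rule} is any function $S:\Delta_c^\circ\times[c]\to\mathbb R$,
with lower values better. We write $S(p)\in\mathbb R^c$ for the vector of scores
of $p$. The rule is \emph{proper} if $q\cdot S(q)\le q\cdot S(p)$ for all $p,q$,
and \emph{strictly proper} if equality forces $p=q$. For a proper rule, the
entropy $H(q)=q\cdot S(q)=\min_p q\cdot S(p)$ is finite and concave, hence
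continuous on $\Delta_c^\circ$. The rule is \emph{superior} if
$S(p,\omega)<S(p',\omega')$ whenever $\delta(p)=\omega$ and
$\delta(p')\ne\omega'$.

Let $S_{01}(p,\omega)=\ind[\delta(p)\ne\omega]$. The source paper studies
$S_\lambda=S_{\mathrm{base}}+\lambda S_{01}$, where the base is the Brier score
$\|p-\mathbf e_\omega\|_2^2$ or the logarithmic score $-\log p_\omega$. We use
the following results from it. The rule $S_\lambda$ is strictly proper for every
$\lambda\ge0$ (source Theorem~1). The Brier score has supremum $(c-1)/c$ on
correct predictions. It has infimum $1/2$ on incorrect ones, approached at a
two-way tie with any chosen wrong class (source Propositions~2 and~3 and
Corollary~1). Hence the Brier family is superior for
$\lambda>\lambda^\ast=(c-1)/c-1/2$ (source Theorem~2).

\medskip\noindent\textbf{Definition (checkpoint).}
A checkpoint $\mathsf C$ is a finitely supported distribution of pairs
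$(p,\omega)$ in which $\omega$ has distribution $\pi$. Its mean score is
$\bar S(\mathsf C)=\mathbb E\,S(p,\omega)$. Its confusion matrix, denoted by the
same letter in italics, is $C_{ij}=\Pr(\omega=i,\ \delta(p)=j)$.

\medskip
Several checkpoints can always be placed on one population, by drawing their
forecasts independently given the label. Let $\mathcal C_\pi$ be the compact set
of non-negative matrices with row sums $\pi$. Fix forecasts
$v^{(1)},\dots,v^{(c)}$ with $\delta(v^{(j)})=j$. Every $C\in\mathcal C_\pi$ is
the confusion matrix of a \emph{standard checkpoint}, which puts mass $C_{ij}$
on $(v^{(j)},i)$. Its mean score is $\langle L,C\rangle=\sum_{i,j}L_{ij}C_{ij}$,
where $L_{ij}=S(v^{(j)},i)$.

The error rate is $\err(C)=1-\sum_iC_{ii}$. Class $i$ has recall
$r_i=C_{ii}/\pi_i$ and relative false-positive mass
$f_i=\sum_{j\ne i}C_{ji}/\pi_i$, so that $\sum_i\pi_i(r_i+f_i)=1$. Macro-F1 is
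the continuous function
\begin{equation}
F(C)=\frac1c\sum_{i=1}^cF_i(C),\qquad
F_i(C)=\frac{2C_{ii}}{\pi_i+\sum_jC_{ji}}=\frac{2r_i}{1+r_i+f_i}.
\end{equation}

\noindent\textbf{Definition (regret).}
The regret of a scoring rule is the most macro-F1 that selection by it can lose,
\begin{equation}
R(S,\pi)=\sup\{F(B)-F(A):\ \bar S(\mathsf A)\le\bar S(\mathsf B)\}.
\end{equation}
We write $R^\ast(\pi)$ for its infimum over all rules and $\Rp(\pi)$ for its
infimum over proper rules. Regret $1$ means that there is no guarantee.

\medskip\noindent\textbf{Definition ($k$-score selector).}
Let $k\ge1$. A $k$-score selector chooses from a finite list of checkpoints. In
each of $k$ rounds it names a scoring rule, which may depend on $\pi$ and on all
earlier answers, and is told the mean score of every checkpoint. It then returns
a position in the list. It is deterministic and otherwise unrestricted. Its
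regret is the supremum, over lists, of the best macro-F1 in the list minus that
of the returned checkpoint. We write $R_k(\pi)$ for the infimum over selectors.

\medskip
Clearly $R_k(\pi)\le R^\ast(\pi)$. Also $R_{2c}(\pi)=0$, because the diagonal
entries and column sums of $C$ are mean scores and determine $F$.

\section{Related work}
\label{sec:related}

Three lines of work bear on the question.

\subsection{Proper scoring rules and checkpoint selection}

Proper scores are supergradients of a concave entropy \citep{savage,gr}, and
Section~\ref{sec:proper} applies this fact at the uniform forecast. Superiority
and the penalised family come from \citet{agw} and \citet{source}. Our
Lemma~\ref{lem:ranges} adapts the latter's idea of describing a rule by the
endpoints of its ranges. Both papers study the effect on F1 experimentally.
\citet{apicella} also compare validation criteria experimentally, and find that
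selecting by the target metric is especially helpful for macro-F1.

\subsection{Linear surrogates for F-measures}

F-measures and related metrics can be optimised through cost-sensitive problems
whose costs depend on the solution or on the current classifier
\citep{parambath,koyejo,narasimhan}. \citet{flores} write out this dependence
for macro-F1, and \citet{opitz} surveys the properties of that metric.

The closest results are two negative ones. \citet{waegeman} show that, in
multi-label prediction, the worst-case F-measure regret is $1/2$ for the Hamming
loss and tends to $1$ for the subset zero-one loss. \citet{eelbode} show that no
weighted Hamming similarity approximates the binary Dice (F1) score with
absolute error below $1$ when the foreground may be arbitrarily small. They also
compute the largest gap $3-2\sqrt2$ between the Dice and Jaccard scores, and the
same one-variable maximisation underlies our constant $6-4\sqrt2$. Both papers
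analyse particular surrogates. We know of no earlier bound for macro-F1 that
covers every score, or that is sharp for given class proportions
(Table~\ref{tab:related}).

\begin{table}[htbp]
\centering
\caption{The closest earlier results.}
\label{tab:related}
\begin{tabularx}{\textwidth}{YYYY}
\hline
Work & Target & Scores covered & Type of result\\
\hline
\citet{waegeman} & Multi-label F-measure & Specific losses & Worst-case regret\\
\citet{eelbode} & Binary F1 & Weighted Hamming & No approximation for small foregrounds\\
\citet{source} & Macro-F1 & $S_\lambda$ & Experimental\\
This paper & Macro-F1 & All rules, $k$ at a time & Minimax value to within $O(k/c)$ for every $\pi$\\
\hline
\end{tabularx}
\end{table}

\subsection{Lower bounds from few measurements}

Elicitation complexity counts the real-valued reports needed to recover a
statistic exactly \citep{fk}, and $R_k$ is an approximate analogue for mean
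scores. Defeating an adaptive procedure by answering from one central instance
is standard in information-based complexity \citep{tww}. That a sum of many
non-convex terms is close to its convex envelope is the Shapley--Folkman
principle \citep{starr,ae}, and rounding to a vertex under a few linear
constraints is classical \citep{bf}. Here the classes are coupled, since every
error of one class is a false positive of another, and the natural constraints
are quadratic. Lemma~\ref{lem:groups} makes them linear in one group of classes
at a time.

\section{Regret as the gap between two envelopes}
\label{sec:gap}

\subsection{The two envelopes}

For $r\in[0,1]$ and $f\ge0$, with the convention $0/0=0$,
\begin{equation}\label{eq:env}
\frac{2r^2}{2r+f}\ \le\ \frac{2r}{1+r+f}\ \le\ \frac{2r}{1+r}.
\end{equation}
The first inequality reduces to $r(r+f)\le r+f$ and is an equality for
$r\in\{0,1\}$. The second is an equality for $f=0$. The left-hand side is
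continuous and convex, being a square over a linear function, and the right-hand
side is concave. Their difference
\[
\gamma(r,f)=\frac{2r}{1+r}-\frac{2r^2}{2r+f}
\]
is therefore continuous and concave. It is also non-decreasing in $f$. Define
\begin{equation}\label{eq:G}
G(\pi)=\max\Big\{\frac1c\sum_i\gamma(r_i,f_i):\ r\in[0,1]^c,\ f\in[0,\infty)^c,\
\sum_i\pi_i(r_i+f_i)\le1\Big\}.
\end{equation}
The feasible set is compact. Since $\gamma(\frac12,0)>0$ and $\gamma<1$, we have
$0<G(\pi)<1$.

\subsection{A one-dimensional formula}

For non-negative arguments put
\[
w(t)=\begin{cases}2\sqrt{2t}-t,&t\le\frac12,\\ 1+t,&t\ge\frac12,\end{cases}
\qquad
h(a)=\begin{cases}1-a,&a\le\frac12,\\ (\sqrt2-\sqrt a)^2,&\frac12\le a\le2,\\ 0,&a\ge2,\end{cases}
\qquad g(t)=h(w(t)).
\]

\begin{proposition}\label{prop:dual}
We have
\begin{equation}\label{eq:dual}
G(\pi)=\min_{\mu\ge0}\Big\{\mu+\frac1c\sum_ig(\mu c\pi_i)\Big\},
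\end{equation}
and every minimiser $\mu$ is positive.
\end{proposition}

\begin{proof}
For $r>0$ substitute $2r+f=rz$ with $z\ge2$. Then
$2r^2/(2r+f)+t(r+f)=r\,(2/z+t(z-1))$. For $t>0$ this is minimised at
$z=\max\{2,\sqrt{2/t}\}$, which gives
\begin{equation}\label{eq:w}
\inf_{f\ge0}\Big\{\frac{2r^2}{2r+f}+t(r+f)\Big\}=w(t)\,r.
\end{equation}
The identity also holds if $t=0$ or $r=0$, when both sides vanish. Next, the
concave function $2r/(1+r)-ar$ has derivative $2/(1+r)^2-a$. Its maximum on
$[0,1]$ is at $r=1$, $r=\sqrt{2/a}-1$ or $r=0$ in the three cases defining $h$,
so
\begin{equation}\label{eq:h}
\max_{r\in[0,1]}\Big\{\frac{2r}{1+r}-ar\Big\}=h(a).
\end{equation}
Together these give
\begin{equation}\label{eq:g}
g(t)=\sup_{r\in[0,1],\,f\ge0}\{\gamma(r,f)-t(r+f)\}.
\end{equation}
The Lagrangian of \eqref{eq:G} is
$\mu+\frac1c\sum_i[\gamma(r_i,f_i)-\mu c\pi_i(r_i+f_i)]$, and by \eqref{eq:g}
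its supremum is the expression in \eqref{eq:dual}. The objective is concave and
the constraint is strict for small positive $r,f$. By Slater's condition
\citep[Section~5.2.3]{bv}, the dual minimum is attained and equals $G(\pi)$. The
choice $\mu=0$ gives $1>G(\pi)$, so it is not a minimiser.
\end{proof}

\subsection{The penalty}

Fix a minimiser $\mu$ of \eqref{eq:dual} and define
\begin{equation}\label{eq:penalty}
S^\pi(p,\omega)=\lambda_\omega\,\ind[\delta(p)\ne\omega],\qquad
\lambda_i=\frac{w(\mu c\pi_i)}{c\pi_i}.
\end{equation}
All $\lambda_i$ are positive, so $S^\pi$ is superior. When
$\mu c\pi_i\le\frac12$ we have $\lambda_i=\sqrt{8\mu/(c\pi_i)}-\mu$. The penalty
on a rare class thus grows like the inverse square root of its frequency.

\begin{proposition}[upper bound]\label{prop:upper}
$R(S^\pi,\pi)\le G(\pi)$.
\end{proposition}

\begin{proof}
Put $w_i=w(\mu c\pi_i)$. For every $C\in\mathcal C_\pi$, relations
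\eqref{eq:env}, \eqref{eq:w} and \eqref{eq:h} give
\[
w_ir_i-\mu c\pi_i(r_i+f_i)\ \le\ F_i(C)\ \le\ w_ir_i+h(w_i).
\]
Average over $i$, use $\sum_i\pi_i(r_i+f_i)=1$, and write
$W(C)=\frac1c\sum_iw_ir_i$. Then
\[
W(C)-\mu\ \le\ F(C)\ \le\ W(C)+G(\pi)-\mu.
\]
The mean score under $S^\pi$ is $\frac1c\sum_iw_i-W(C)$. If $\mathsf A$ scores
no worse than $\mathsf B$, then $W(A)\ge W(B)$, and so $F(B)-F(A)\le G(\pi)$.
\end{proof}

\subsection{Two checkpoints that $k$ scores cannot separate}

We first split the classes so that, apart from one class, no errors need to flow
within a group.

\begin{lemma}\label{lem:groups}
Let $o,d\in[0,\infty)^c$ have the same sum $E>0$. There are a partition of $[c]$
into sets $I_1$, $I_2=\{s\}$, $I_3$, of which $I_1$ and $I_3$ may be empty, and
a non-negative $3\times3$ matrix $Z$ such that $Z_{11}=Z_{33}=0$, row $a$ has sum
$O_a=\sum_{i\in I_a}o_i$, and column $a$ has sum $D_a=\sum_{i\in I_a}d_i$.
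\end{lemma}

\begin{proof}
Let $s$ be the least index with $\sum_{i\le s}(o_i+d_i)\ge E$, and put
$I_1=\{i<s\}$ and $I_3=\{i>s\}$. Then $O_1+D_1\le E$ and $O_3+D_3\le E$. Hence
$D_1-O_3$ and $D_3-O_1$ are each at most $E-O_1-O_3=O_2$. Their sum is
$O_2-D_2$, which is also at most $O_2$. So their positive parts $Z_{21}$ and
$Z_{23}$ satisfy $Z_{21}+Z_{23}\le O_2$. Set $Z_{31}=\min\{O_3,D_1\}$ and
$Z_{13}=\min\{O_1,D_3\}$, and fill the middle column so that the row sums are
correct. All entries are non-negative. Columns $1$ and $3$ have the required
sums by construction, and column $2$ does because the totals agree.
\end{proof}

We also use a standard fact about vertices. Suppose that a non-empty bounded
polytope is defined by $n$ linear equations and by bounds on individual
coordinates. Then any linear function attains its minimum at a vertex, and at a
vertex at most $n$ coordinates lie strictly between their bounds.

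\begin{proposition}[inseparable pair]\label{prop:pair}
For every $\pi$ there is a matrix $C^0\in\mathcal C_\pi$ with the following
property. For any real matrices $L^{(1)},\dots,L^{(k)}$ there are
$A,B\in\mathcal C_\pi$ such that
\[
\langle L^{(t)},A\rangle=\langle L^{(t)},B\rangle=\langle L^{(t)},C^0\rangle
\quad(1\le t\le k),\qquad F(B)-F(A)\ge G(\pi)-\frac{2k+5}{c}.
\]
\end{proposition}

\begin{proof}
Let $(r,f)$ attain the maximum in \eqref{eq:G}. We may set $f_i=0$ wherever
$r_i=0$, since $\gamma(0,\cdot)=0$. Some $r_i$ is positive because $G(\pi)>0$,
and by increasing the corresponding $f_i$ we may assume
$\sum_i\pi_i(r_i+f_i)=1$. Then $o_i=\pi_i(1-r_i)$ and $d_i=\pi_if_i$ have the
same sum, which is positive because $\gamma(1,0)=0$. Apply
Lemma~\ref{lem:groups}. For $i\in I_a$ and $j\in I_b$, put
$\kappa_{ij}=Z_{ab}/(O_aD_b)$ if $Z_{ab}>0$, and $\kappa_{ij}=0$ otherwise.

\medskip\noindent\textbf{A family of confusion matrices.}
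Call $(x,y)\in[0,1]^c\times[0,\infty)^c$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\sum_{i\in I_a}\pi_i(1-x_i)=O_a,\qquad\sum_{i\in I_a}y_i=D_a\qquad(a=1,2,3),
\end{equation}
and for such a pair define
\[
C(x,y)_{ij}=\pi_ix_i\,\ind[i=j]+\kappa_{ij}\,\pi_i(1-x_i)\,y_j.
\]
For $i\in I_a$ with $O_a>0$ we have $\sum_j\kappa_{ij}y_j=\sum_bZ_{ab}/O_a=1$,
while $O_a=0$ forces $x_i=1$. In both cases the second term has row sum
$\pi_i(1-x_i)$, so $C(x,y)\in\mathcal C_\pi$. In the same way, the second term
has column sums $y_j$. For $i\ne s$ we have $\kappa_{ii}=0$, and therefore
\begin{equation}\label{eq:Fxy}
F_i(C(x,y))=\frac{2x_i}{1+x_i+y_i/\pi_i}\qquad(i\ne s).
\end{equation}
Admissibility fixes $x_s=r_s$ and $y_s=d_s$. It thus fixes the diagonal entry
and the column sum of class $s$, so $F_s$ is the same throughout the family.

The pair $(r,d)$ is admissible. Set $C^0=C(r,d)$, which depends only on $\pi$.
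Given the matrices $L^{(t)}$, we move within the family while keeping
\begin{equation}\label{eq:keep}
\langle L^{(t)},C(x,y)\rangle=\langle L^{(t)},C^0\rangle\qquad(1\le t\le k).
\end{equation}

\noindent\textbf{The good matrix.}
Fix $x=r$. Conditions \eqref{eq:adm} and \eqref{eq:keep} are then at most $k+2$
linear equations in the non-negative variables $(y_i)_{i\ne s}$. They define a
bounded polytope, which is non-empty because $y=d$ satisfies them. Take a vertex
$y$ and let $B=C(r,y)$. At most $k+2$ of these variables are non-zero, so
\eqref{eq:Fxy} gives
\begin{equation}\label{eq:good}
\sum_{i\ne s}F_i(B)\ \ge\ \sum_{i\ne s}\frac{2r_i}{1+r_i}-(k+2).
\end{equation}

\noindent\textbf{The bad matrix.}
Put $\sigma_i=d_i/r_i$ if $r_i>0$ and $\sigma_i=0$ otherwise, and tie $y$ to $x$
by $y_i=\sigma_ix_i$. At $x=r$ this gives $y=d$. Put
$\phi_i=2/(2+\sigma_i/\pi_i)\in(0,1]$, so that $\phi_ir_i=2r_i^2/(2r_i+f_i)$.
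For admissible pairs and $i\ne s$, formula \eqref{eq:Fxy} becomes
\begin{equation}\label{eq:frac}
F_i=\frac{2\phi_ix_i}{\phi_i(1-x_i)+2x_i}
=\phi_ix_i+\frac{\phi_i(2-\phi_i)\,x_i(1-x_i)}{\phi_i(1-x_i)+2x_i}.
\end{equation}
The last term vanishes for $x_i\in\{0,1\}$. Otherwise it is at most $\frac12$,
because its numerator is at most $x_i$ and its denominator is at least $2x_i$.

Start from $x=r$ and vary only the coordinates in $I_1$. Since $\kappa$ vanishes
on $I_1\times I_1$, every entry of $C(x,y)$ is affine in these coordinates.
Conditions \eqref{eq:adm} and \eqref{eq:keep} are therefore at most $k+2$ linear
equations on $[0,1]^{I_1}$, and the starting point satisfies them. Move to a
vertex minimising $\sum_{i\in I_1}\phi_ix_i$. Then hold those coordinates fixed
and do the same for $I_3$, using that $\kappa$ vanishes on $I_3\times I_3$. Let
$A$ be the resulting matrix. The sum $\sum_{i\ne s}\phi_ix_i$ has not increased,
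and at most $2(k+2)$ coordinates $x_i$ with $i\ne s$ lie outside $\{0,1\}$. By
\eqref{eq:frac},
\begin{equation}\label{eq:bad}
\sum_{i\ne s}F_i(A)\ \le\ \sum_{i\ne s}\frac{2r_i^2}{2r_i+f_i}+(k+2).
\end{equation}

Subtract \eqref{eq:bad} from \eqref{eq:good}. Since $F_s(A)=F_s(B)$ and
$\gamma(r_s,f_s)\le1$,
\[
c\,(F(B)-F(A))\ \ge\ \sum_{i\ne s}\gamma(r_i,f_i)-2k-4\ \ge\ c\,G(\pi)-2k-5.
\qedhere
\]
\end{proof}

\subsection{The minimax regret}

\begin{theorem}\label{thm:main}
For every $c\ge2$, $\pi\in\Delta_c^\circ$ and $k\ge1$,
\[
G(\pi)-\frac{2k+5}{c}\ \le\ R_k(\pi)\ \le\ R^\ast(\pi)\ \le\ R(S^\pi,\pi)\ \le\ G(\pi).
\]
In particular, every scoring rule has regret at least $G(\pi)-7/c$.
\end{theorem}

\begin{proof}
After Proposition~\ref{prop:upper}, only the first inequality remains. Run a
$k$-score selector on two copies of the standard checkpoint of $C^0$. It names
rules $S^{(1)},\dots,S^{(k)}$ and returns one of the two positions. Apply
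Proposition~\ref{prop:pair} with $L^{(t)}_{ij}=S^{(t)}(v^{(j)},i)$. Put the
standard checkpoint of $A$ in the returned position and that of $B$ in the
other. By induction on the round, the selector names the same rules and receives
the same answers as before. It therefore returns $\mathsf A$ and loses
$F(B)-F(A)$.
\end{proof}

Full cost matrices, and any use of the forecast probabilities, thus improve on
the $c$ penalties in \eqref{eq:penalty} by at most $7/c$. Improving on $G(\pi)$
by a fixed $\varepsilon$ takes at least $(\varepsilon c-5)/2$ scores. This order
is correct, since $2c$ scores compute macro-F1 exactly.

\begin{corollary}[the size of $G$]\label{cor:size}
We have $G(\pi)\ge G(u)=6-4\sqrt2$. Moreover, with
$\beta=\frac1c\big(\sum_i\sqrt{\pi_i}\big)^2$,
\[
1-2\beta\ \le\ G(\pi)\ \le\ 1-\beta/2.
\]
\end{corollary}

\begin{proof}
For $\pi=u$, the point $r_i=\sqrt2-1$, $f_i=1-r_i$ has value $6-4\sqrt2$ in
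\eqref{eq:G}. The choice $\mu=3-2\sqrt2$ has $w(\mu)=1$ and $h(1)=3-2\sqrt2$, so
it has the same value in \eqref{eq:dual}. By \eqref{eq:g}, $g$ is convex and
non-increasing. Jensen's inequality gives
$\frac1c\sum_ig(\mu c\pi_i)\ge g(\mu)$, and hence $G(\pi)\ge G(u)$.

For the second statement we show that
$1-2\sqrt{2t}\le g(t)\le1-2\sqrt{2t}+3t$. The lower bound follows from
$h(a)\ge1-a$ if $t\le\frac12$, and from $h\ge0$ otherwise. For the upper bound,
note that $2r/(1+r)\le1-(1-r)^2$, and that
$2r^2/(2r+f)+t(2r+f)\ge2\sqrt{2t}\,r$ by the arithmetic--geometric mean
inequality. Thus
\[
\gamma(r,f)-t(r+f)\ \le\ 1-2\sqrt{2t}+\big[2\sqrt{2t}\,(1-r)-(1-r)^2\big]+tr
\ \le\ 1-2\sqrt{2t}+3t.
\]
Since $\frac1c\sum_i\sqrt{c\pi_i}=\sqrt\beta$, the expression in \eqref{eq:dual}
lies between $1-2\sqrt{2\mu\beta}+\mu$ and $1-2\sqrt{2\mu\beta}+4\mu$. Their
minima over $\mu$ are $1-2\beta$ and $1-\beta/2$.
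\end{proof}

\subsection{The balanced case}

For balanced classes an optimal rule can be identified exactly, and the bounds
are informative at small $c$.

\begin{proposition}\label{prop:balanced}
For every $c\ge2$ we have $R^\ast(u)=\Rp(u)=R(S_{01},u)\le6-4\sqrt2$. For every
integer $1\le n\le c-2$,
\[
R^\ast(u)\ \ge\ \frac{2n(c-2)}{c\,(c-2+n)}-\frac{2n^2}{c\,(c+n)}.
\]
\end{proposition}

\begin{proof}
Given $S$, let $L_{ij}=S(v^{(j)},i)$, and let $\alpha$ be the mean off-diagonal
entry of $L$ minus its mean diagonal entry. For a permutation $\tau$ put
$C^\tau_{ij}=C_{\tau(i)\tau(j)}$. This operation preserves $\mathcal C_u$ and
$F$, and
\[
\frac1{c!}\sum_\tau\langle L,A^\tau-B^\tau\rangle=\alpha\,(\err(A)-\err(B)).
\]
Whenever the right-hand side is non-positive, so is some term on the left, and
then $R(S,u)\ge F(B)-F(A)$. If $\alpha\ge0$, this applies to all pairs with
$\err(A)\le\err(B)$, so $R(S,u)\ge R(S_{01},u)$. If $\alpha<0$, it applies with
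$\err(A)=1$ and $\err(B)=0$, so $R(S,u)=1$. Hence $S_{01}$ is optimal. It is
proper, and the upper bound follows from Theorem~\ref{thm:main} and
Corollary~\ref{cor:size}.

For the lower bound, let $A$ be correct on the first $n$ classes and spread all
other examples evenly over them. Each of these classes has $F_i=2n/(c+n)$, and
the others have $F_i=0$. Let $B$ have recall $n/(c-2)$ on each of the first
$c-2$ classes, send their errors to class $c$, and interchange classes $c-1$ and
$c$. Each of the first $c-2$ classes has $F_i=2n/(c-2+n)$. Both matrices have
accuracy $n/c$, so $R(S_{01},u)\ge F(B)-F(A)$.
\end{proof}

The source paper's experiments use $c=10$ and $c=47$. Taking $n=4$ and $n=19$
gives $R^\ast(u)>0.304$ and $R^\ast(u)>0.335$ respectively.

\section{The nested family and the price of propriety}
\label{sec:proper}

\subsection{The family}

The rule $S^\pi$ is not proper unless its penalties are all equal
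(Proposition~\ref{prop:matrix} below). A proper rule can nevertheless treat
classes unequally. For $\nu\in[0,\infty)^c$ define the \emph{nested penalty}
\begin{equation}
N_\nu(p,\omega)=\max\big\{\min(\nu_\omega,\nu_j):\ p\text{ ranks }j\text{ above }\omega\big\},
\end{equation}
with $\max\emptyset=0$. For constant $\nu$ it is a multiple of $S_{01}$.

\begin{lemma}\label{lem:nested}
$N_\nu$ is proper. It is zero when $\delta(p)=\omega$, and it lies between
$\min(\nu_\omega,\nu_j)$ and $\nu_\omega$ when $\delta(p)=j\ne\omega$.
\end{lemma}

\begin{proof}
The second sentence follows from the definition. For the first, let
$T_t=\{j:\nu_j>t\}$, and let $\delta_t(p)$ be the member of $T_t$ that $p$ ranks
highest. Then
\[
N_\nu(p,\omega)=\int_0^{\max_j\nu_j}\ind[\omega\in T_t,\ \delta_t(p)\ne\omega]\,dt.
\]
Under $q$ the integrand has mean $\sum_{j\in T_t}q_j-q_{\delta_t(p)}$, which is
minimised at $p=q$.
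\end{proof}

Let $\rho(\nu,\pi)$ be the maximum of $F(B)-F(A)$ over $A,B\in\mathcal C_\pi$
satisfying
\begin{equation}\label{eq:star}
\sum_{i\ne j}\min(\nu_i,\nu_j)\,A_{ij}\ \le\ \sum_{i\ne j}\nu_i\,B_{ij}.
\end{equation}
Lemma~\ref{lem:nested} shows that $R(N_\nu,\pi)\le\rho(\nu,\pi)$.

\subsection{No proper rule does better}

For any rule $S$, let $\underline L_{ij}$ and $\overline L_{ij}$ be the infimum
and supremum of $S(p,i)$ over forecasts with $\delta(p)=j$. They may be
infinite.

\begin{lemma}\label{lem:ranges}
Let $L,L'$ be real matrices with $L\ge\underline L$ and $L'\le\overline L$
entrywise. If $A,B\in\mathcal C_\pi$ satisfy
$\langle L,A\rangle\le\langle L',B\rangle$, then $R(S,\pi)\ge F(B)-F(A)$.
\end{lemma}

\begin{proof}
If all checkpoints have the same mean score, then $R(S,\pi)=1$. Otherwise choose
checkpoints with $\bar S(\mathsf B_0)-\bar S(\mathsf A_0)=\eta>0$, and let
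$\varepsilon\in(0,1)$. By choosing one forecast for each cell $(i,j)$, we can
realise $A$ and $B$ by checkpoints with
\[
\bar S(\mathsf A)<\langle L,A\rangle+\varepsilon\eta/2,\qquad
\bar S(\mathsf B)>\langle L',B\rangle-\varepsilon\eta/2.
\]
The mixture $(1-\varepsilon)\mathsf A+\varepsilon\mathsf A_0$ then has a strictly
smaller mean score than $(1-\varepsilon)\mathsf B+\varepsilon\mathsf B_0$. Let
$\varepsilon\to0$ and use the continuity of $F$.
\end{proof}

\begin{theorem}\label{thm:complete}
For every proper rule $S$ there is $\nu\in[0,\infty)^c$, depending only on $S$,
such that
\[
R(N_\nu,\pi)\ \le\ \rho(\nu,\pi)\ \le\ R(S,\pi)\qquad\text{for every }\pi.
\]
If $S$ is continuous at the uniform forecast, then $R(S,\pi)=1$.
\end{theorem}

\begin{proof}
We first check that $S$ is bounded near $u$. Suppose all entries of $p$ are at
least $1/(2c)$, and put $\eta=1/(4c)$. The vectors
$q^\pm=p\pm\eta(\mathbf e_i-p)$ have entries at least $\eta$, and propriety
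gives
\[
H(q^\pm)\ \le\ (1\mp\eta)H(p)\pm\eta\,S(p,i).
\]
Since $H$ is bounded on compact subsets of $\Delta_c^\circ$, this bounds
$S(p,i)$ on both sides.

Let $K$ be the set of limits of $S(p_n)$ along sequences $p_n\to u$. It is
non-empty and compact. By propriety and the continuity of $H$, every $z\in K$
satisfies
\begin{equation}\label{eq:super}
q\cdot z\ge H(q)\quad\text{for all }q\in\Delta_c^\circ,\qquad u\cdot z=H(u).
\end{equation}
Define $a_i=\min_{z\in K}z_i$ and $\nu_i=\max_{z\in K}z_i-a_i$.

\medskip\noindent\textbf{Claim.}
\emph{If $b\in\mathbb R^c$ and $b_j=\max_lb_l$, then some minimiser $z^\ast$ of
$b\cdot z$ over $K$ satisfies
$\underline L_{ij}\le z^\ast_i\le\overline L_{ij}$ for all $i$.}

\medskip
To see this, put $b_\varepsilon=b+\varepsilon\mathbf e_j$. For small
$\varepsilon>0$, let $p_\varepsilon$ be $u+\varepsilon b_\varepsilon$ normalised
to sum to one. Then $\delta(p_\varepsilon)=j$ and $p_\varepsilon\to u$. For
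every $z\in K$, relation \eqref{eq:super} and propriety give
\[
(u+\varepsilon b_\varepsilon)\cdot S(p_\varepsilon)\le(u+\varepsilon b_\varepsilon)\cdot z,
\qquad u\cdot S(p_\varepsilon)\ge u\cdot z.
\]
Subtracting gives $b_\varepsilon\cdot S(p_\varepsilon)\le b_\varepsilon\cdot z$.
Any limit point of $S(p_\varepsilon)$ therefore serves as $z^\ast$.

We apply the claim three times, for classes $i\ne j$.
\begin{itemize}
\item With $b=\mathbf e_i$ and predicted class $i$, we get
$\underline L_{ii}\le a_i\le\overline L_{ii}$.
\item With $b=-\mathbf e_i$ and predicted class $j$, we get
$\overline L_{ij}\ge a_i+\nu_i$.
\item With $b=\mathbf e_i+\mathbf e_j$ and predicted class $j$, compare $z^\ast$
with a point of $K$ whose $i$th entry is $a_i$. This gives
$z_i^\ast+z_j^\ast\le a_i+a_j+\nu_j$, and so $z_i^\ast\le a_i+\nu_j$. Since also
$z_i^\ast\le a_i+\nu_i$, we get $\underline L_{ij}\le a_i+\min(\nu_i,\nu_j)$.
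\end{itemize}
Lemma~\ref{lem:ranges} thus applies with
\[
L_{ij}=a_i+\min(\nu_i,\nu_j)\,\ind[i\ne j],\qquad L'_{ij}=a_i+\nu_i\,\ind[i\ne j].
\]
The terms $a_i$ cancel because $A$ and $B$ have the same row sums, so
$\langle L,A\rangle\le\langle L',B\rangle$ is exactly \eqref{eq:star}. Hence
$R(S,\pi)\ge\rho(\nu,\pi)$.

If $S$ is continuous at $u$, then $K$ is a single point and $\nu=0$. Every pair
then satisfies \eqref{eq:star}, so $\rho(\nu,\pi)=1$.
\end{proof}

\begin{corollary}[superiority is free]\label{cor:free}
$\Rp(\pi)=\inf_\nu\rho(\nu,\pi)$, and this is also the infimum of $R(S,\pi)$
over rules that are both strictly proper and superior.
\end{corollary}

\begin{proof}
The identity follows from Lemma~\ref{lem:nested} and
Theorem~\ref{thm:complete}. Let $S_1$ be the penalised Brier score with
$\lambda=1$. It is strictly proper and superior, and takes values in $[0,3]$. By
Lemma~\ref{lem:nested}, $N_\nu+\varepsilon S_1$ is strictly proper and superior
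for every $\varepsilon>0$. If it scores $\mathsf A$ no worse than $\mathsf B$,
then \eqref{eq:star} holds up to an additive $3\varepsilon$. By compactness of
$\mathcal C_\pi$ and continuity of $F$, we obtain
$\limsup_{\varepsilon\to0}R(N_\nu+\varepsilon S_1,\pi)\le\rho(\nu,\pi)$.
\end{proof}

The inequalities of Theorem~\ref{thm:complete}, and Corollary~\ref{cor:free},
use nothing about $F$ beyond continuity. They hold for every continuous function
of the confusion matrix. This gives a link of the kind the source paper asks
for: whatever the target metric, a designer of proper rules loses nothing in the
worst case by considering only superior ones.

\subsection{The price of propriety}

\begin{theorem}\label{thm:price}
Let $m$ be the least number of classes whose total mass is at least $\frac12$.
Then
\[
1-\frac{2m+1}{c}\ \le\ \Rp(\pi)\ \le\ R(S_{01},\pi)\ \le\ 1-\Big(\frac{m-1}{2c}\Big)^2.
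\]
Along any sequence of problems with $c\to\infty$, we therefore have
$\Rp(\pi)\to1$ if and only if $m/c\to0$.
\end{theorem}

\begin{proof}
Let $T$ consist of the $m$ heaviest classes, with total mass $\pi(T)\ge\frac12$.
Note that $m\le\lceil c/2\rceil<c$.

For the lower bound, let $A$ be correct on $T$, and put
$A_{ij}=\pi_i\pi_j/\pi(T)$ for $i\notin T$ and $j\in T$. Each class $j\in T$
receives false positives of mass at most $\pi_j$. So for every $\nu$, the
left-hand side of \eqref{eq:star} is at most $\sum_{j\in T}\nu_j\pi_j$. Let $B$
be correct outside $T$, and let it send all examples of $T$ to one class outside
$T$. The right-hand side of \eqref{eq:star} then equals
$\sum_{j\in T}\nu_j\pi_j$. We have $F(A)\le m/c$ and $F(B)\ge(c-m-1)/c$. Hence
$\rho(\nu,\pi)\ge1-(2m+1)/c$ for every $\nu$, and Corollary~\ref{cor:free}
applies.

For the upper bound we may assume $m\ge2$. Put
$\theta=(m-1)/(2c)\in(0,\frac14)$ and
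\[
P(y)=\max\Big\{\sum_i\pi_ix_i:\ x\in[0,1]^c,\ \frac1c\sum_ix_i\le y\Big\}.
\]
The function $P$ is concave and non-decreasing, with $P(1)=1$. The value
$P(2\theta)$ is the mass of the $m-1$ heaviest classes, so it is below
$\frac12$. By concavity,
\[
P(2\theta)-P(\theta)\ \ge\ \theta\,\frac{1-P(2\theta)}{1-2\theta}\ >\ \frac\theta2,
\]
and therefore $2P(\theta)+\theta<1$.

Suppose that $F(B)-F(A)>1-\theta^2$. By \eqref{eq:env},
$1-r_i\le2(1-F_i)$. The recalls of $B$ thus satisfy
$\frac1c\sum_i(1-r_i)\le2\theta^2\le\theta$, so $\err(B)\le P(\theta)$. Since
$F(A)<\theta^2$, at most $\theta c$ classes have $F_i(A)>\theta$, and they
contribute at most $P(\theta)$ to the accuracy of $A$. Every other class has
$A_{ii}\le\frac\theta2(\pi_i+\sum_jA_{ji})$, so these classes contribute at most
$\theta$ in total. Hence
\[
\err(A)\ \ge\ 1-P(\theta)-\theta\ >\ P(\theta)\ \ge\ \err(B),
\]
and $S_{01}$ strictly prefers $\mathsf B$. This proves
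$R(S_{01},\pi)\le1-\theta^2$.
\end{proof}

\noindent\textbf{Example.}
Let one class have mass $\frac12$ and let the others be equal. Then $m=1$, so
every proper rule has regret at least $1-3/c$. On the other hand,
$c\pi_i\ge\frac12$ for all $i$. Taking $\mu=\frac14$ in \eqref{eq:dual} gives
\[
R(S^\pi,\pi)\ \le\ \tfrac14+g(\tfrac18)=\tfrac{25}8-\sqrt7<0.48.
\]
For Zipf proportions $\pi_i\propto1/i$, we have $\beta\sim4/\log c$ and
$m=O(\sqrt c)$. Table~\ref{tab:values} collects the resulting values.

\begin{table}[htbp]
\centering
\caption{The best worst-case loss of macro-F1.}
\label{tab:values}
\begin{tabular}{lcc}
\hline
Class proportions & All rules, $R^\ast$ & Proper rules, $\Rp$\\
\hline
Balanced, $c=10$ & between $0.304$ and $0.344$ & equal to $R^\ast$\\
Balanced, $c=47$ & between $0.335$ and $0.344$ & equal to $R^\ast$\\
Balanced, $c\to\infty$ & $6-4\sqrt2$ & equal to $R^\ast$\\
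One class of mass $\frac12$, others equal & below $0.48$ & at least $1-3/c$\\
Zipf & $1-\Theta(1/\log c)$ & $1-O(1/\sqrt c)$\\
\hline
\end{tabular}
\end{table}

\section{Relation to the published rules}
\label{sec:published}

\subsection{Regret along the penalised family}

\begin{proposition}\label{prop:family}
Fix $\pi$ and let $\lambda\ge0$. For the logarithmic base, $R(S_\lambda,\pi)=1$.
For the Brier base, $R(S_\lambda,\pi)$ is non-increasing in $\lambda$ and tends
to $R(S_{01},\pi)$ as $\lambda\to\infty$. It equals $1$ for
$\lambda\le\lambda^\ast$, and for $\lambda>\lambda^\ast$,
\[
1-4(\lambda-\lambda^\ast)\ \le\ R(S_\lambda,\pi)\ <\ 1.
\]
\end{proposition}

\begin{proof}
For the logarithmic base, $\overline L_{ij}=\infty$ whenever $i\ne j$.
Lemma~\ref{lem:ranges} therefore applies to every $A$ and every $B$ with
$\err(B)>0$. Take $\err(A)=1$ and let $\err(B)\to0$.

For the Brier base, $\underline L_{ii}=0$ and $\overline L_{ii}=(c-1)/c$. For
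$i\ne j$ we have $\underline L_{ij}=\frac12+\lambda$ and
$\overline L_{ij}=2+\lambda$, the latter approached as $p\to\mathbf e_j$. If
$\mathsf A$ scores no worse than $\mathsf B$, then
$\langle\underline L,A\rangle\le\langle\overline L,B\rangle$. Together with
Lemma~\ref{lem:ranges}, this shows that $R(S_\lambda,\pi)$ is the maximum of
$F(B)-F(A)$ subject to
\[
\lambda\,(\err(A)-\err(B))\ \le\ \tfrac{c-1}{c}\,(1-\err(B))+2\err(B)-\tfrac12\err(A).
\]
The right-hand side lies in $[0,2]$. So the compact feasible sets shrink as
$\lambda$ grows, and their intersection is $\{\err(A)\le\err(B)\}$. This proves
the monotonicity and the limit.

When $\err(B)=0$, the constraint reads
$\err(A)\le(\frac12+\lambda^\ast)/(\frac12+\lambda)$. The maximum is $1$ exactly
when a pair with $\err(B)=0$ and $\err(A)=1$ is feasible, that is, when
$\lambda\le\lambda^\ast$. For $\lambda>\lambda^\ast$, take $B$ perfect and give
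every class in $A$ the recall $r=(\lambda-\lambda^\ast)/(\frac12+\lambda)$. This
pair is feasible, and $F(A)\le2r\le4(\lambda-\lambda^\ast)$.
\end{proof}

The infimal penalty $\lambda^\ast$ is thus also the point beyond which the Brier
family guarantees something about macro-F1. Just beyond it the guarantee is
negligible. At the source paper's grid point $\lambda^\ast+10^{-6}$, the regret
is at least $1-4\cdot10^{-6}$.

\subsection{Cost matrices and propriety}

The source paper expects, without claiming a proof, that propriety extends to
cost matrices. If the cost is charged at the argmax, it does not.

\begin{proposition}\label{prop:matrix}
Let $S_{\mathrm{base}}$ be continuous and let $\Lambda$ be a real matrix with
zero diagonal. If $S_{\mathrm{base}}(p,\omega)+\Lambda_{\omega,\delta(p)}$ is
proper, then all off-diagonal entries of $\Lambda$ are equal.
\end{proposition}

\begin{proof}
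The entropy is continuous, and hence so is
$p\mapsto\sum_ip_i\Lambda_{i,\delta(p)}$. Let $q$ have exactly two maximal
entries, $j$ and $l$. Approaching $q$ from both sides of the tie gives
$\sum_iq_i(\Lambda_{ij}-\Lambda_{il})=0$. Such vectors $q$ span the hyperplane
$\{x:x_j=x_l\}$, so columns $j$ and $l$ of $\Lambda$ differ by a multiple of
$\mathbf e_j-\mathbf e_l$. This says that $\Lambda_{jl}=\Lambda_{lj}$, and that
$\Lambda_{ij}=\Lambda_{il}$ for $i\notin\{j,l\}$. Thus $\Lambda$ is symmetric
and each row is constant off the diagonal, which proves the claim.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\subsection{Recommendations}

When macro-F1 is the objective and can be monitored directly, it should be. For
large $c$, every substitute built from $o(c)$ mean scores can lose more than a
third of its range. When a single per-example score is required, the error rate
is minimax for balanced classes, and $S^\pi$ is within $7/c$ of minimax in
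general.

The conflict with propriety comes from keeping the argmax as the deployed
decision. If the classifier instead predicts a maximiser of $\lambda_ip_i$, and
the penalties \eqref{eq:penalty} are charged for that decision, the rule is the
loss of a Bayes action and so is proper \citep{gr}.
Proposition~\ref{prop:upper} still applies, because it involves only the
confusion matrix.

\subsection{Directions not pursued here}

Corollary~\ref{cor:free} reduces $\Rp(\pi)$ to a search over $c$ parameters, and
Theorem~\ref{thm:price} says when it tends to $1$. We have not obtained a formula
for it comparable to \eqref{eq:dual}. The exact behaviour of $R_k(\pi)$ when $k$
is a fixed fraction of $c$ also remains open.

\section{Limitations}
\label{sec:limitations}

\subsection{Worst-case checkpoints}

The lower bounds concern guarantees, and the checkpoints of one training run
need not resemble the extremal pairs. In the source paper's experiments,
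selection by error rate and by macro-F1 gave mean macro-F1 of $0.7001$ and
$0.7006$. Our results show that agreement this close cannot be guaranteed by the
design of the score alone. The term $7/c$ also makes the general lower bound weak
for small $c$, which Proposition~\ref{prop:balanced} remedies only for balanced
classes.

\subsection{Population means and deterministic selection}

Checkpoints here may have arbitrary real masses. For a single rule and rational
$\pi$ this is harmless. Unless all mean scores coincide, the mixing step of
Lemma~\ref{lem:ranges} makes the preference strict, after which the masses can
be made rational. So $R(S,\pi)$ is approached on large finite validation sets.
For unrestricted selectors the population model is essential, since on a fixed
finite set one real number of unlimited precision can encode the whole confusion
matrix. Randomised selectors, which could sample a few classes, are not covered.

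\section{Conclusion}
\label{sec:conclusion}

The best worst-case macro-F1 guarantee of a scoring rule is the gap $G(\pi)$
between two envelopes, up to $7/c$. One penalty per class achieves it, and
$o(c)$ further scores do not improve it asymptotically. Among proper rules,
nested penalties do at least as well as any others, and superiority can be
imposed at no cost. Propriety is free for balanced classes, but removes almost
the whole guarantee once a small fraction of the classes holds half of the data.

\end{document}
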